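\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\ph}{\varphi}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}

\title{Counting Active Neurons: a Short Proof of Uniform Approximation by Quantized Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
We give a short proof of the theorem of Spallanzani, Cavigelli, Leonardi, Bertogna and Benini that Lipschitz functions on a hypercube are uniform limits of networks with two quantized hidden layers.
The usual proof builds a detector for every cell of a partition, and has to assign the faces that the cells share.
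We build no detectors.
After repeating some neurons of the first layer, the \emph{number} of active neurons locates the input, and one telescoping sum converts this number into a value of the function.
All the weights of the second layer equal one.
For this reason the argument also works for every set of two quantization levels, and in particular for fully connected binary networks.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
Quantized neural networks (QNNs) draw their hidden weights and activations from a small finite set, which makes them cheap to store and to evaluate.
The classical universality theorems \cite{Cybenko1989, Hornik1991} allow arbitrary real weights, so they do not tell us whether this restriction costs any expressive power.

Spallanzani \emph{et al.} \cite[Theorem~1]{Spallanzani2019} showed that it does not.
A Heaviside layer with weights in $\{-1,0,+1\}$, a Heaviside layer with weights in $\{0,1\}$ and a real affine output suffice to approximate any Lipschitz function on a hypercube.
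This approximation theorem is our subject; their results on noise and training are independent of it.

Their proof numbers the cells of a grid by reading grid coordinates as the digits of an integer.
The numbering is only bookkeeping, and the work is done by a separate subnetwork for each cell.
We observe that the number of the cell can be made equal to the number of active neurons in the first layer.
What is left is to represent a function of one integer, and a telescoping sum does this.

Our contributions are the following:
\begin{enumerate}
  \item We prove the theorem with two displayed identities and no auxiliary result. The proof respects the stated weight sets, activation function and output range, and it has no boundary cases.
  \item We obtain a slightly stronger statement from the same lines: the first layer needs no negative weights, and the second weight matrix consists entirely of ones.
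  \item We deduce universality for any two quantization levels. This includes the theorem of Yayla \emph{et al.} \cite{Yayla2021} on binary networks, which was proved by a separate construction.
\end{enumerate}

\section{Related work}
\label{sec:positioning}
The standard way to approximate with two threshold layers is \emph{cell detection} \cite{Blum1991}, \cite[Section~7]{Pinkus1999}.
A box in $\R^{n_0}$ is an intersection of $2n_0$ half-spaces.
The first layer tests the half-spaces, a neuron of the second layer takes their conjunction, and these subnetworks are assembled over a partition of the domain.
This is the route of \cite{Spallanzani2019} and of the later treatment by Leonardi and Spallanzani \cite[Lemma~3.1, Theorem~3.2]{Leonardi2020}.
Both use a second Heaviside function, vanishing at the origin, to handle open sides.

Several variants have appeared.
Khalife \emph{et al.} \cite{Khalife2021} represent piecewise constant functions by combining indicators of polyhedra with indicators of their faces.
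Kong \emph{et al.} \cite[Proposition~2]{Kong2025} give a Lipschitz approximation bound with a small first layer.
Neither statement restricts the weights.
Dolotin and Morozov \cite[Section~2.4.3]{Dolotin2022} outline an argument in which the conjunctions detect orthants; the passage from step functions to orthants, a multivariate inclusion--exclusion, is asserted there without proof.
Yayla \emph{et al.} \cite[Theorems~2 and~5]{Yayla2021} treat weights $\pm1$ by detecting individual sign patterns and solving a linear system for the output weights.

The devices that we use instead are known from other settings.
Encoding a grid cell by a single integer is a step in the Kolmogorov-type networks of Shen \emph{et al.} \cite{Shen2021} and of Cheng \emph{et al.} \cite{Cheng2026}.
These are the constructions closest to ours, and our integer $r(\x)$ is exactly the cell address of \cite{Cheng2026}.
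They compute it with floor activations and unbounded weights, and decode it with special activation functions.
Replacing an integer weight by repeated unit connections is a standard step in circuit complexity (see \cite{Mayoraz1995}).
Likewise, switching theory has long known that repeating variables makes a Boolean function symmetric, and that symmetric functions have simple threshold circuits \cite{Kautz1961, Born1968}.
The telescoping staircase is the textbook proof of universality in one variable (see \cite[Theorem~2.1]{Mukherjee2026}).
We claim only the observation that these devices, put together, prove the quantized theorem without any cell detection.

\section{A mathematical formulation of the result}
\label{sec:model}
We mostly keep the notation of \cite{Spallanzani2019}.
The \textbf{Heaviside function} is given by $H(t)=1$ for $t\ge0$ and $H(t)=0$ for $t<0$.
A \textbf{hidden layer} with activation function $\sigma$ is a map
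\begin{equation*}
  \ph^{\ell}(\x)=\sigma(\w^{\ell}\cdot\x+\bb^{\ell})\,,
\end{equation*}
where $\w^{\ell}$ is the \textbf{weight matrix}, $\bb^{\ell}$ is the vector of \textbf{biases}, and $\sigma$ acts on each component.
The components of $\ph^{\ell}$ are its \textbf{neurons}.
When $\sigma=H$, a neuron is \textbf{active} at $\x$ if its value there is one.
By a \textbf{network} we mean a composition $\Phi=\ph^{3}\circ\ph^{2}\circ\ph^{1}$ of two hidden layers and a real-valued affine map $\ph^{3}$.
As in \cite{Spallanzani2019}, the biases and the coefficients of $\ph^{3}$ may be any real numbers.

Given $S,\lambda>0$, let $X^{0}=[0,S]^{n_0}$.
We write $\Lip_{\lambda}(X^{0})$ for the set of functions $f:X^{0}\to[-\lambda,\lambda]$ such that $|f(\x)-f(\y)|\le\lambda|\x-\y|$ for all $\x,\y\in X^0$, the norm being Euclidean.

\begin{theorem}[Uniform approximation by counting]\label{th:approximation}
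Let $\epsilon>0$, and set $K=1+\lceil\lambda S\sqrt{n_0}/\epsilon\rceil$ and $N=K^{n_0}-1$.
For every $f\in\Lip_{\lambda}(X^{0})$ there is a network $\Phi:X^{0}\to[-\lambda,\lambda]$, with activation function $H$ and weight matrices
\begin{equation*}
  \w^{1}\in\{0,1\}^{N\times n_0}\,,\qquad \w^{2}\in\{1\}^{N\times N}\,,
\end{equation*}
such that $\sup_{\x\in X^{0}}|\Phi(\x)-f(\x)|\le\epsilon$.
\end{theorem}

Appendix~\ref{app:proofs} contains the whole proof.

Theorem~\ref{th:approximation} implies \cite[Theorem~1]{Spallanzani2019}, once a misprint in the matrix sizes of that statement is corrected.
They are printed as $2n_0\times n_0$ and $N\times n_0$, which cannot be composed.
Nor can the first layer have only $2n_0$ neurons, since $\Phi$ would then take at most $4^{n_0}$ values, however small $\epsilon$ is.
The sizes used in the proof in \cite{Spallanzani2019} are $2n_0N\times n_0$ and $N\times2n_0N$.
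Our matrices take that form when zero rows are appended to $\w^{1}$ and zero columns to $\w^{2}$.

A box detector uses zero weights to ignore the half-spaces of the other boxes.
Our second layer ignores nothing, so the particular quantization levels do not matter.

\begin{corollary}[Arbitrary quantization levels]\label{th:levels}
Let $Q=\{q_0<q_1\}\subset\R$, let $X\subset\R^{n_0}$ be compact, and let $f:X\to\R$ be continuous.
For every $\epsilon>0$ there is a network $\Phi$, with activation function $\sigma=q_0+(q_1-q_0)H$ and all the entries of $\w^{1},\w^{2}$ in $Q$, such that $|\Phi-f|\le\epsilon$ on $X$.
\end{corollary}

For $Q=\{-1,+1\}$ this gives \cite[Theorem~5]{Yayla2021}.
The activation used there is $t\mapsto-\sigma(-t)$, and the signs can be absorbed into the parameters.

\section{Comparison with cell detection}
\label{sec:comparison}
\paragraph{An example}
Let $n_0=2$, $S=2$ and $K=3$.
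Our first layer contains $H(x_1-1)$ and $H(x_1-2)$ once each, and $H(x_2-1)$ and $H(x_2-2)$ three times each.
Suppose that seven of these eight neurons are active.
Since $7=1+2\cdot3$, the input rounds down to the grid point $(1,2)$.
The second layer can therefore find this point without knowing which neurons are active.

\paragraph{The steps that disappear}
Table~\ref{tab:comparison} compares the two proofs.
They share the grid, its numbering and the final Lipschitz estimate.
The lemma on boxes, its variants for open sides and the block matrices that assemble the detectors are all replaced by a count and a telescoping sum.

\begin{table}[ht]
  \caption{The two proofs. Here $t=\lambda S\sqrt{n_0}/\epsilon$.}
  \label{tab:comparison}
  \centering
  \begin{tabular}{lll}\toprule
     & Cell detection \cite{Spallanzani2019} & Counting \\ \midrule
    Auxiliary lemma & indicator of a box & none \\
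    Faces of the cells & open and closed sides & no cases \\
    Activation functions & two Heaviside conventions & $H$ only \\
    Entries of $\w^{1}$ & $-1,0,+1$ & $0,1$ \\
    Matrix $\w^{2}$ & one block per cell & all ones \\
    Hidden neurons & $(2n_0+1)\lceil2t\rceil^{n_0}$ & $2(\lceil t\rceil+1)^{n_0}-2$ \\ \bottomrule
  \end{tabular}
\end{table}

The trouble with faces is inherent in using one detector per cell.
If the activation is $H$ and $\w^{2}$ has entries in $\{0,1\}$, then the argument of each second-layer neuron is upper semicontinuous in $\x$, so the neuron is active on a closed set.
The connected set $X^{0}$ has no finite partition into two or more nonempty closed sets.
Hence these neurons cannot be the indicators of a nontrivial partition, unless one admits a second activation or negative entries in $\w^{2}$.
In our network the second-layer neurons are active on nested sets, and the difficulty does not arise.

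\paragraph{Size}
We have not tried to minimize the network.
The first layer is wider than that of \cite{Kong2025}, although it has only $n_0(K-1)$ distinct neurons.
The matrix $\w^{2}$ is dense, although its rows coincide and applying it amounts to a single sum.

\section{Conclusions}
\label{sec:conclusion}
We proved the approximation theorem for QNNs by reducing it to a function of one integer, the number of active neurons in the first layer.
The proof needs only positional notation and a telescoping sum.
It also shows that the second layer can do with a single weight value, and so gives one argument for ternary networks, binary networks and any other pair of quantization levels.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection*{Proof of Theorem~\ref{th:approximation}}
\begin{proof}
Put $\delta=S/(K-1)$.
For $s=0,\dots,N$, let $\p_s\in X^{0}$ be $\delta$ times the vector of the $n_0$ base-$K$ digits of $s$, starting from the least significant.

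Let the first layer consist of $K^{j-1}$ copies of the neuron $H(x_j-k\delta)$, for each $1\le j\le n_0$ and $1\le k\le K-1$.
This makes $K^{n_0}-1=N$ neurons, with weights in $\{0,1\}$.
At $\x\in X^{0}$ their sum is
\begin{equation}\label{eq:count}
  r(\x)=\sum_{j=1}^{n_0}K^{j-1}\sum_{k=1}^{K-1}H(x_j-k\delta)=\sum_{j=1}^{n_0}K^{j-1}\lfloor x_j/\delta\rfloor\,.
\end{equation}
The integers $\lfloor x_j/\delta\rfloor$ lie in $\{0,\dots,K-1\}$, so they are the digits of $r(\x)$.
Thus $\p_{r(\x)}$ is $\x$ with each coordinate rounded down to a multiple of $\delta$.

Let the second layer consist of the neurons $H(r(\x)-s)$ for $s=1,\dots,N$, all of whose weights equal one.
As the output take
\begin{equation}\label{eq:telescope}
  \Phi(\x)=f(\p_0)+\sum_{s=1}^{N}\big(f(\p_s)-f(\p_{s-1})\big)\,H\big(r(\x)-s\big)=f(\p_{r(\x)})\,,
\end{equation}
where the terms with $s>r(\x)$ vanish and the others telescope.
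Hence $\Phi(\x)\in[-\lambda,\lambda]$ and $|\Phi(\x)-f(\x)|\le\lambda|\p_{r(\x)}-\x|\le\lambda\sqrt{n_0}\,\delta\le\epsilon$.
\end{proof}

\subsection*{Proof of Corollary~\ref{th:levels}}
\begin{proof}
The set $Q^{n_0}$ spans $\R^{n_0}$, because its differences include a nonzero multiple of each coordinate vector.
So there is an invertible matrix $A\in Q^{n_0\times n_0}$.
Choose $\bb$ and $S>0$ such that $T(\x)=A\x+\bb$ maps $X$ into $[0,S]^{n_0}$.
For an integer $K\ge2$, put $\delta=S/(K-1)$ and $N=K^{n_0}-1$, and let $\rho=r\circ T$ with $r$ as in \eqref{eq:count}.

If $\x,\y\in X$ and $\rho(\x)=\rho(\y)$, then $T(\x)$ and $T(\y)$ differ by less than $\delta$ in each coordinate.
Since $f\circ T^{-1}$ is uniformly continuous on $T(X)$, we can fix $K$ so large that this forces $|f(\x)-f(\y)|\le\epsilon$.
For $s=0,\dots,N$, let $v_s$ be the value of $f$ at some point of $X$ where $\rho=s$, and let $v_s=0$ if there is no such point.
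As in \eqref{eq:telescope},
\begin{equation}\label{eq:general}
  v_0+\sum_{s=1}^{N}(v_s-v_{s-1})\,H\big(\rho(\x)-s\big)=v_{\rho(\x)}\,,
\end{equation}
and this is within $\epsilon$ of $f(\x)$ for every $\x\in X$.

To realize \eqref{eq:general}, take as first layer $K^{j-1}$ copies of $\sigma(T(\x)_j-k\delta)$, for the same $j$ and $k$ as before.
Their weights are rows of $A$, and their sum is $Nq_0+(q_1-q_0)\rho(\x)$.
Give all the weights of the second layer the same nonzero value $q\in Q$.
With suitable biases, its neurons are
\begin{equation*}
  \sigma\Big(q\,(q_1-q_0)\big(\rho(\x)-s+\tfrac12\big)\Big)\,,\qquad s=1,\dots,N\,.
\end{equation*}
The $s$-th neuron takes one level of $Q$ when $\rho(\x)\ge s$ and the other when $\rho(\x)\le s-1$.
So $H(\rho(\x)-s)$ is an affine function of that neuron, and \eqref{eq:general} is an affine function of the second layer.
\end{proof}

\end{document}
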